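# Rate optimal estimation of the memory parameter from many short records and from finite aggregates

Claude

*Autonomous unpublished manuscript*

For one Gaussian record of length $n$ whose spectrum has local smoothness $\beta$, the best rate for estimating the memory parameter $\alpha$ is $n^{-\beta/(2\beta+1)}$. We show that this is still so when the first $n^{1/(2\beta+1)}$ autocovariances, including the variance, are known. We then find minimax rates for $N$ independent records of length $T\ge5$ with unknown means, for all $N$ and $T$, when $\beta$ is known and $\alpha$ lies in a compact interval. Under the spectral condition alone, the error cannot fall below order $T^{-\beta}$. When the memory is generated by Gaussian AR(1) series with random coefficients, this barrier moves: $T$ is multiplied by a logarithm, capped at $T$, for infinite aggregates, and by a squared logarithm for individual series. For one series aggregating finitely many units, the rate in probability is the sum of the Giraitis–Robinson–Samarov and Hall–Welsh rates.

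*AMS subject classifications.* Primary 62M15; secondary 62G20, 62G32.

*Key words and phrases.* Long range dependence; panel data; aggregation; moment matching; optimal rates of convergence; lower bounds.

## 1. Introduction.

Consider the $n=NT$ observations
$$X_{it}=\mu_i+U_{it},\qquad 1\le i\le N,\quad 1\le t\le T. \tag{1.1}$$
The $\mu_i$ are unknown constants, and the rows $U_i$ are independent copies of a centred stationary sequence whose spectral density $f$ behaves like $C|\lambda|^{-\alpha}$ near zero.

For $N=1$, Gaussian data and a relative remainder $O(|\lambda|^\beta)$, Giraitis, Robinson and Samarov (1997), henceforth GRS, proved that the optimal rate for $\alpha$ is $n^{-r}$, $r=\beta/(2\beta+1)$. Later lower bounds cover unknown smoothness (Giraitis, Robinson and Samarov (2000)), global smoothness (Iouditsky, Moulines and Soulier (2001)), polynomial corrections (Andrews and Guggenberger (2003)) and slowly varying remainders (Soulier (2009)). All of them concern one Gaussian record.

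The GRS construction is modelled on that of Hall and Welsh (1984), who obtained the rate $N^{-\beta/(2\beta+b)}$ for estimating $b$ from $N$ draws with density $Cx^{b-1}(1+O(x^\beta))$. Only the second rate involves the index being estimated. In their Remark 2.1, GRS suggest a reason: their perturbation may change $\int f$, whereas a probability density must keep its mass.

In this paper we show that fixing $\int f$ does not change the rate. Even knowledge of $k$ autocovariances improves it only when $k\gg n^{1/(2\beta+1)}$. The perturbation that proves this also gives the exact limits of what can be learned from short records.

The two rates do meet in the model of Robinson (1978) and Granger (1980), where long memory comes from AR(1) units with random coefficients. For one series of length $n$ that aggregates $m$ units, we prove that the optimal rate is
$$n^{-\beta/(2\beta+1)}+m^{-\beta/(2\beta+2-\alpha)}.$$
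Here the dependence on $\alpha$ comes from the finite number of units.

For panels of such units, Robinson (1978) estimated moments of the coefficient, and Beran, Schützner and Ghosh (2010) treated a parametric law. The closest work is that of Leipus, Philippe, Pilipauskaitė and Surgailis (2020). They apply a tail index estimator to estimated coefficients and prove asymptotic normality, for more general innovations than ours, when $T$ grows fast enough with $N$. We know of no earlier minimax result in both $N$ and $T$. We identify exactly when the Hall–Welsh rate is attainable and what replaces it otherwise.

Moment matching by duality, paired with unbiased estimation of polynomials, is a method of Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2019). Logarithmic gains of the kind found here are known in discrete problems (Orlitsky, Suresh and Wu (2016), Vinayak, Kong, Valiant and Kakade (2019)).

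Section 2 gives the lower bounds, Section 3 shows that they are attained, and Section 4 proves the lemmas.

## 2. The lower bound.

Fix $\beta,K_0>0$ and a compact interval $J$ of values of $\alpha$. Throughout, $T\ge5$. The first model is that of GRS. We omit their bound on $C$, which is immaterial by rescaling.

**Model F.** Here $J\subset(-1,1)$, and $U_i$ is Gaussian with spectral density
$$f(\lambda)=C|\lambda|^{-\alpha}(1+\Delta(\lambda)),\qquad C>0,\quad |\Delta(\lambda)|\le K_0|\lambda|^\beta,\quad |\lambda|\le\pi. \tag{2.1}$$

In the other models $J\subset(0,1)$. A *unit* is a stationary AR(1) sequence with standard normal innovations and a coefficient $a=1-x$ independent of them, where $x$ has probability density
$$g(x)=Cx^{1-\alpha}(1+\Delta(x)),\qquad |\Delta(x)|\le K_0x^\beta,\quad 0<x\le1. \tag{2.2}$$
Normalization keeps $C$ bounded away from zero and infinity. Put
$$d_x(\lambda)=|1-ae^{i\lambda}|^2=x^2+4(1-x)\sin^2(\lambda/2)\asymp x^2+\lambda^2.$$
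A unit has autocovariances and spectral density
$$\gamma_g(k)=\int_0^1\frac{a^{|k|}}{1-a^2}\,g(x)\,dx,\qquad f_g(\lambda)=\frac1{2\pi}\int_0^1\frac{g(x)}{d_x(\lambda)}\,dx\asymp|\lambda|^{-\alpha}.$$

**Model G.** $U_i$ is Gaussian with spectral density $f_g$. This is the aggregate of infinitely many units.

**Model R.** $U_i$ is a single unit.

**Model S.** $N=1$, $T=n$, and $U_1$ is $m^{-1/2}$ times the sum of $m$ independent units, with $m$ known.

Write $b=1-\alpha$ in Model F and $b=2-\alpha$ otherwise. The rate will be $H^{-\beta}$, where the *horizon* $H=H(\alpha)$ is as follows.

| Model | $H$ |
|---|---|
| F | $\min\{n^{1/(2\beta+1)},\ T\}$ |
| G | $\min\{n^{1/(2\beta+1)},\ T\log(e+NT^{-2\beta}),\ T^2\}$ |
| R | $\min\{N^{1/(2\beta+b)},\ T\log^2(e+NT^{-2\beta-b})\}$ |
| S | $\min\{n^{1/(2\beta+1)},\ m^{1/(2\beta+b)}\}$ |

The constant $K$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta,K_0,J$.

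**THEOREM 1.** *Let $\alpha_0$ be an interior point of $J$ and put $H=H(\alpha_0)$. In each of the four models there is $c>0$ such that, for all sample sizes,*
$$\inf_{\hat\alpha}\ \sup\ P\{|\hat\alpha-\alpha|\ge cH^{-\beta}\}\ge\tfrac14, \tag{2.3}$$
*where the supremum is over the means and over the members of the model with $|\alpha-\alpha_0|\le H^{-\beta}$.*

*In Models F and G the means may be fixed at zero. In Model F one may also require all autocovariances at lags $0\le k<H$ to equal those of $|\lambda|^{-\alpha_0}$.*

*Proof.* In this proof $b$ corresponds to $\alpha_0$. For an integer $L\ge1$ we use two settings.

(a) In Model F: $x\in(0,\pi]$, $A=\pi$, $\omega=1/L$, $w=1$, and $\mathcal P$ is the span of $\cos kx$, $0\le k<L$.

(b) In the other models: $x\in(0,1]$, $0<A\le1$, $\omega=A/(2L^2)$, $w(x)=1/(1-a^2)$, and $\mathcal P$ consists of the polynomials of degree at most $L+1$.

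For $u\le1$ let $\psi(u)=\psi_1(u)=\log(e/u)$. For $u>1$ let $\psi(u)=u^{-1-b}$ and $\psi_1(u)=u^{-1}$.

**LEMMA 1.** *Let $h=\varepsilon\omega^\beta$, $0<\varepsilon\le1$. In either setting there is a function $D$, vanishing outside $(0,A]$, such that*

(i) $\int PDw\,dx=0$ *for all* $P\in\mathcal P$;

(ii) $|D(x)|\lesssim hx^{b-1}\psi(x/\omega)$;

(iii) $x^{b-1}+D(x)=\omega^{-h}x^{b+h-1}(1+\Delta(x))$ *with* $|\Delta(x)|\lesssim\varepsilon x^\beta$.

In setting (a) we compare $f_0(\lambda)=|\lambda|^{-\alpha_0}$ with $f_1(\lambda)=f_0(\lambda)+D(|\lambda|)$. In setting (b) we compare $g_0=bx^{b-1}$ with $g_1=g_0+bD$. There $1/w=x(2-x)$, so (i) gives
$$\int x^jD(x)\,dx=0,\qquad 0\le j<L. \tag{2.4}$$
In particular $g_1$ has mass one. For small $\varepsilon$, both members of the pair belong to the model by (iii), and their memory parameters are $\alpha_0$ and $\alpha_0-h$.

It suffices to choose $\omega\asymp1/H$ so that the total variation distance between the two laws is $O(\varepsilon)$. Once that distance is at most $1/2$, any estimator errs by at least $h/2$ with probability at least $1/4$ under one of them.

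Let $\|\cdot\|_E$ be the Euclidean matrix norm. The power series of the logarithm gives
$$|\operatorname{tr}\log(I+B)-\operatorname{tr}B|\le\|B\|_E^2\qquad\text{if }\|B\|_E\le\tfrac12. \tag{2.5}$$
For $N$ centred Gaussian records with covariance matrix $\Sigma_0$ or $\Sigma_1$, it is therefore enough, by Pinsker's inequality, to prove
$$N\|B\|_E^2\lesssim\varepsilon^2,\qquad B=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}. \tag{2.6}$$

Let $\Gamma(\zeta)$ be the Toeplitz matrix, of order at most $T$, with entries $\int_{-\pi}^\pi e^{i(j-k)\lambda}\zeta(\lambda)d\lambda$. Call a positive even function $p$ *moderate* if $p(u)\le p(v)\max(u/v,v/u)^5$ for all $u,v\in(0,\pi]$.

**LEMMA 2.** *Let $p$ be moderate and integrable, let $\Sigma_0\ge K^{-1}\Gamma(p)$, and let $\zeta$ be real, even and integrable. Then*
$$\|\Sigma_0^{-1/2}\Gamma(\zeta)\Sigma_0^{-1/2}\|_E^2\lesssim T\int_0^\pi\frac{\zeta(\lambda)^2}{p(\lambda)\,p(\max(\lambda,1/T))}\,d\lambda.$$

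Taking $p=|\lambda|^{-\alpha_0}$ and using $\alpha_0<1$, we obtain
$$|f_1-f_0|\lesssim h|\lambda|^{-\alpha_0}\psi_1(|\lambda|/\omega),\quad T\omega\ge\tfrac12\quad\Longrightarrow\quad N\|B\|_E^2\lesssim\varepsilon^2n\omega^{2\beta+1}. \tag{2.7}$$

*Model F.* Take $L=\lceil H\rceil\le T$. By (i), the autocovariances at lags below $L$ agree. If $L=T$, the two laws coincide. Otherwise $1/T\le\omega\le n^{-1/(2\beta+1)}$, and (ii) and (2.7) give (2.6).

*Model G.* Put $s=NT^{-2\beta}$ and $f_j=f_{g_j}$.

If $s\le1$, then $H=n^{1/(2\beta+1)}\le T$. Take $L=1$ and $A=1/H$. By (ii),
$$|f_1-f_0|(\lambda)\lesssim h\int_0^\infty\frac{x^{1-\alpha_0}\psi(x/\omega)}{x^2+\lambda^2}\,dx\lesssim h|\lambda|^{-\alpha_0}\psi_1(|\lambda|/\omega).$$
For the last step, substitute $x=|\lambda|v$ if $|\lambda|\le\omega$, and bound the denominator below by $\lambda^2$ otherwise. Now (2.7) applies.

If $s>1$, then $H\asymp T\min\{T,\log(e+s)\}$. When $\log(e+s)\ge T$, take $A=1$ and $L=T$. The laws then coincide by (i), because $a^k$ is a polynomial in $x$.

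In the remaining case take $L=\lceil\log(e+s)\rceil\le T$ and $A=L/(2e^3T)$, so that $\omega\asymp1/(TL)$. For $k\ge0$, (i) and (ii) give
$$\delta_k:=\gamma_{g_1}(k)-\gamma_{g_0}(k)=\sum_{j\ge L+2}\binom kj c_j,\qquad |c_j|\lesssim A^j\int|D|w\lesssim A^jhT^{\alpha_0-1}.$$
For $l\ge L$ and $k\le2T$ we have $\binom klA^l\le(2eTA/L)^l=e^{-2l}$. The $\nu$th forward difference of $\binom kj$ in $k$ is $\binom k{j-\nu}$. Hence, for $\nu=0,1,2$ and $0\le k\le2T$, the $\nu$th difference of $\delta_k$ is
$$O(hT^{\alpha_0-1}A^\nu e^{-2L})=O(he^{-L}T^{\alpha_0-1-\nu}).$$

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and supported in $(-2,2)$. The sequence $\delta_{|k|}\chi(k/T)$ has $\ell^1$ norm $O(he^{-L}T^{\alpha_0})$. Its second differences, including the one at $k=0$, have $\ell^1$ norm $O(he^{-L}T^{\alpha_0-2})$. It is therefore the Fourier sequence of a function $\zeta$ with
$$\Sigma_1-\Sigma_0=\Gamma(\zeta),\qquad |\zeta(\lambda)|\lesssim he^{-L}T^{\alpha_0}(1+T|\lambda|)^{-2}.$$
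Lemma 2 gives $N\|B\|_E^2\lesssim Nh^2e^{-2L}\le\varepsilon^2se^{-2L}\le\varepsilon^2$.

*The means in Models R and S.* Let $Z_i$ be the vector of first differences of record $i$, and give the $\mu_i$ independent $N(0,\vartheta^2)$ priors. Under either hypothesis, the total variation distance between the laws of $(X_{i1},Z_i)$ and $(\mu_i,Z_i)$ tends to zero as $\vartheta\to\infty$. So it suffices to compare the laws of the differences.

*Model R.* Put $s=NT^{-2\beta-b}$. If $s\le1$, take $L=1$ and $A=1/H=N^{-1/(2\beta+b)}$. Even if all coefficients are revealed, the Kullback–Leibler divergence is at most
$$N\int\frac{(g_1-g_0)^2}{g_0}\lesssim Nh^2\omega^b\lesssim\varepsilon^2. \tag{2.8}$$

If $s>1$, take $L=\lceil\log(e+s)\rceil$ and $A=1/(90T)$, so that $\omega\asymp1/H$. Given $x$, the covariance matrix $V(x)$ of $Z_i$ has entries
$$V_{jj}(x)=\frac2{2-x},\qquad V_{jk}(x)=-\frac{x(1-x)^{|j-k|-1}}{2-x}\quad(j\ne k).$$
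For complex $|z|\le\rho:=1/(30T)$, every entry of $V(z)-I$ has modulus at most $e|z|$. Thus $Q_z=V(z)^{-1}-I$ satisfies $\|Q_z\|_E\le1/8$. The conditional density of $Z_i$ extends holomorphically in $z$ to
$$\pi_z(\xi)=(2\pi)^{-(T-1)/2}\exp\{\tfrac12\operatorname{tr}\log(I+Q_z)-\tfrac12\xi^\top(I+Q_z)\xi\}.$$
For $0\le x\le\rho$, Gaussian integration gives
$$\log\int\frac{|\pi_z|^2}{\pi_x}=\operatorname{Re}\operatorname{tr}\log(I+Q_z)-\tfrac12\operatorname{tr}\log(I+Q_x)-\tfrac12\operatorname{tr}\log(I+2\operatorname{Re}Q_z-Q_x).$$
The linear terms cancel, so the integral is at most $2$ by (2.5).

By Cauchy's formula, the $j$th Taylor coefficient of $z\mapsto\pi_z$ has norm at most $\sqrt2\rho^{-j}$ in $L^2(d\xi/\pi_x)$. Let $\bar\pi_j=\int\pi_xg_j(x)dx$. Since $A\le\rho/e$, (2.4) yields, uniformly in $0\le x\le\rho$,
$$\int\frac{(\bar\pi_1-\bar\pi_0)^2}{\pi_x}\lesssim e^{-2L}\Big(\int|D|\Big)^2\lesssim e^{-2L}h^2\omega^{2b}.$$
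The interval $(0,A]$ has $g_0$-mass $A^b$, so Jensen's inequality gives $1/\bar\pi_0\le A^{-2b}\int_0^Ag_0(x)\pi_x^{-1}dx$. The divergence of the $N$ difference vectors is therefore at most
$$N\int\frac{(\bar\pi_1-\bar\pi_0)^2}{\bar\pi_0}\lesssim NA^{-b}e^{-2L}h^2\omega^{2b}\le\varepsilon^2se^{-2L}\le\varepsilon^2.$$

*Model S.* Take $L=1$ and $A=1/H$. If $H=m^{1/(2\beta+b)}$, use (2.8) with $m$ in place of $N$.

Otherwise $H=n^{1/(2\beta+1)}$, and we couple the coefficients. Draw $x'$ from $g_1$ and set $x=(\int_0^{x'}g_1)^{1/b}$, which has density $g_0$. For $x'\ge A$ we have $x=x'$. For $x'<A=2\omega$, (iii) gives
$$\log(x/x')=(h/b)\log(x'/\omega)+O(h).$$
In that range it follows that
$$\Big|\frac{d_x(\lambda)}{d_{x'}(\lambda)}-1\Big|\lesssim h\log\frac{eA}{x'}\cdot\frac{x'^2+x'\lambda^2}{x'^2+\lambda^2}\lesssim h\psi_1(|\lambda|/\omega).$$

Condition on $m$ independent such pairs $(x_l,x_l')$. The two differenced series are Gaussian, with spectral densities
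$$p(\lambda)=\frac1{2\pi m}\sum_{l=1}^m\frac{4\sin^2(\lambda/2)}{d_{x_l}(\lambda)}$$
and the analogous $\tilde p$ built from the $x_l'$. They satisfy $|\tilde p-p|\lesssim h\psi_1(|\lambda|/\omega)p$. On $(0,\pi]$, $p$ is nondecreasing and $p(\lambda)/\lambda^2$ is nonincreasing, so $p$ is moderate. Lemma 2 gives $\|B\|_E^2\lesssim nh^2\omega\lesssim\varepsilon^2$, whatever the coefficients. Averaging the conditional total variation distances completes the proof. □

**Remark 2.1.** In Models R and S the horizon has constant order on the neighbourhood used in (2.3). In Model R put
$$\tau_*=\min\{T,N^{1/(2\beta+b)}\},\qquad s_*=N\tau_*^{-2\beta-b}\ge1,\qquad \Lambda=\log(2\min(N,T)).$$
Then $H\asymp\tau_*\log^2(e+s_*)$. Both $\log\tau_*$ and $\log s_*$ are $O(\Lambda)$-Lipschitz in $\alpha$. A change of $O(1/\Lambda)$ in $\alpha$ thus alters $\tau_*$, $s_*$ and $H$ by bounded factors, and $H^{-\beta}\lesssim1/\Lambda$. The same holds for $H$ in Model S, with $\Lambda=\log(2\min(m,n))$.

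## 3. Upper bound.

We now show that all four lower bounds give the right order.

**THEOREM 2.** *In each model there is an estimator $\hat\alpha$, depending on $\beta,K_0,J$ and the sample sizes, with the following property. In Models F, G and R,*
$$\sup\ H(\alpha)^{2\beta}E(\hat\alpha-\alpha)^2<\infty.$$
*In Model S,*
$$\lim_{v\to\infty}\ \sup\ P\{H(\alpha)^\beta|\hat\alpha-\alpha|>v\}=0.$$
*The suprema are over all sample sizes, all means and all members of the model.*

*Proof.* Every estimator will take values in $J$, so there is nothing to prove when $H$ is bounded. Each is obtained from a ratio of two statistics. In Model F, read $f$ on $(0,\pi]$ for $g$ in the next lemma.

**LEMMA 3.** *Let $0<\omega\le1$, $u=x/\omega$ and $\kappa\in[1/2,2]$. Let $\varphi,\varrho\ge0$ be known functions of $x$, with $\varrho$ nondecreasing, such that*
$$\varphi\lesssim(1+u)^{-\beta-6},\quad\varrho\lesssim u^\kappa\quad\text{for all }x;\qquad \varphi\gtrsim u^2,\quad\varrho\gtrsim u^\kappa\quad\text{for }u\le1.$$
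*Suppose that $M_0,M_1$ are unbiased for $\int\varphi g$ and $\int\varphi\varrho g$, with standard deviations $O(C\omega^b\eta)$. Then some $J$-valued function $\hat\alpha$ of $M_1/M_0$ satisfies $E(\hat\alpha-\alpha)^2\lesssim\omega^{2\beta}+\eta^2$.*

Fix $q=\lceil\beta\rceil+7$. For an integer $\tau\ge1$ define the filter
$$\Theta(z)=(1-z^\tau)\Big(\frac{1-z^\tau}{\tau(1-z)}\Big)^q,$$
of degree $d<(q+1)\tau$. It removes the means, and
$$|\Theta(e^{i\lambda})|\lesssim\min\{\tau|\lambda|,(\tau|\lambda|)^{-q}\}.$$
Let $W_{it}$ be the filtered records. For $d+k\le T/2$, let $\hat c(k)$ be the average of $W_{it}W_{i,t+k}$ over all $i$ and over $\lceil T/2\rceil$ consecutive values of $t$. For Gaussian records with $f\lesssim C|\lambda|^{-\alpha}$, the fourth moment formula, Cauchy–Schwarz and Parseval give
$$\operatorname{Var}\hat c(k)\lesssim\frac1n\int|\Theta(e^{i\lambda})|^4f(\lambda)^2d\lambda\lesssim C^2\tau^{2\alpha-2}\,\frac\tau n. \tag{3.1}$$

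*Model F.* Take $\tau=\lfloor H/(8q)\rfloor$ and $M_0=\hat c(0)/2$. Let $M_1$ be the same statistic for the filter $\tau(1-z)\Theta(z)$, which obeys the same variance bound. Lemma 3 applies with
$$\omega=1/\tau,\qquad\varphi=|\Theta(e^{ix})|^2,\qquad\varrho=\tau^2|1-e^{ix}|^2,\qquad\kappa=2,\qquad\eta^2=\tau/n.$$
The risk is $O(\tau^{-2\beta}+\tau/n)=O(H^{-2\beta})$.

For the next two models we need to resolve values of $x$ much smaller than $1/T$. Define
$$\Phi_L(\cos^2v)=\Big(\frac{\sin Lv}{L\sin v}\Big)^{2q}.$$
This is a polynomial of degree $q(L-1)$. By the Chebyshev recursion, the absolute values of its coefficients sum to at most $K^L$. On $[0,1]$,
$$0\le\Phi_L(y)\le\min\{1,(L^2(1-y))^{-q}\},\qquad\Phi_L(y)\gtrsim1\ \text{ if }L^2(1-y)\le1.$$
We shall use decreasing functions $y=y(x)\in[0,1]$ with
$$1-y\le\tau x,\qquad1-y\asymp\min(1,\tau x). \tag{3.2}$$
Put $\omega=1/(\tau L^2)$ and $\varrho=L^2(1-y)$. Then $\varrho$ meets the conditions of Lemma 3 with $\kappa=1$, and
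$$\Phi_L(y)\min\{1,(\tau x)^{-q}\}\lesssim(1+u)^{-q},\qquad\Phi_L(y)\gtrsim1\ \text{ for }u\le1. \tag{3.3}$$

*Model G.* Take $y=a^\tau$. Since $\Theta(1/z)=-z^{-d}\Theta(z)$,
$$E\hat c(d+j\tau)=-\int_0^1\frac{\Theta(a)^2y^j}{1-a^2}\,g(x)\,dx,\qquad j\ge0. \tag{3.4}$$
Set
$$\varphi=\frac{\Theta(a)^2\Phi_L(y)}{\tau^2\omega(1-a^2)}.$$
We have $\Theta(a)\asymp\tau x$ for $\tau x\le1$ and $\Theta(a)\le(\tau x)^{-q}$ otherwise. By (3.3), $\varphi\lesssim u(1+u)^{-q}$ everywhere, and $\varphi\asymp u$ for $u\le1$.

Expand $\Phi_L(y)$ and $\varrho\Phi_L(y)$ in powers of $y$. If $8q\tau L\le T$, then (3.4) provides unbiased statistics $M_0,M_1$. By (3.1) we may take $\eta=K^L(\tau/n)^{1/2}$, absorbing powers of $L$ into $K^L$.

Let $s=NT^{-2\beta}$ and $S=\min\{T,n^{1/(2\beta+1)}\}$. Since $H\le S^2$, we may assume that $S$ is large. For a small constant $c$ choose
$$L=\lceil c\min\{T,\log(e+s)\}\rceil,\qquad\tau=\lfloor S/(8qL)\rfloor\ge1.$$
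Then $1/\omega\asymp SL\asymp H$, and
$$\eta\le K^LS^{-\beta}\max(1,s)^{-1/2}\lesssim(SL)^{-\beta}.$$
Lemma 3 gives the claim.

*Model R.* Let $\tau$ be even, $4\le\tau<T$. Given $x$, the variable $Y_i=(X_{i,\tau+1}-X_{i1})/\sqrt\tau$ is centred normal with variance
$$y=\frac2\tau\sum_{j=0}^{\tau/2-1}a^{2j}.$$
This function satisfies (3.2) and $y\le2/(\tau x)$, and $y\ge1/2$ when $\tau x\le1$. By (3.3), $\varphi=y^q\Phi_L(y)$ meets the conditions of Lemma 3.

The statistic $Y_i^{2j}/(2j-1)!!$ has conditional mean $y^j$ and conditional second moment
$$\frac{(4j-1)!!}{((2j-1)!!)^2}\,y^{2j}\le4^jy^{2j}.$$
Substitute it for $y^j$ in the polynomials $\varphi$ and $\varphi\varrho$, and average over $i$. Only powers $q\le j\le qL+1$ occur. The resulting $M_0,M_1$ are unbiased, with variances at most
$$K^LN^{-1}\int y^{2q}g\lesssim K^L\tau^{-b}/N.$$
Lemma 3 now yields
$$E(\hat\alpha-\alpha)^2\lesssim(\tau L^2)^{-2\beta}+K^L\tau^b/N. \tag{3.5}$$
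In the notation of Remark 2.1, take $\tau\asymp\tau_*$ and $L=\lceil c\log(e+s_*)\rceil$ with $c$ small. The second term is of order $K^L\tau^{-2\beta}/s_*$, so (3.5) is $O(H^{-2\beta})$.

This tuning involves $\alpha$, but by Remark 2.1 a value within $O(1/\Lambda)$ of $\alpha$ serves equally well. To find one, split half of the records into $\lceil8\log N\rceil$ groups of size $N'\asymp N/\log N$. We may assume that $N$ is large. In each group use $L=1$ and $\tau\asymp\min\{T,N'^{1/(2\beta+2)}\}$.

By (3.5), each of these estimates has mean squared error $O(\Lambda^{-2})$, so it lies within $K/\Lambda$ of $\alpha$ with probability at least $3/4$. By Hoeffding's inequality, their median does so except with probability at most $1/N\le H^{-2\beta}$. Use the median to tune the estimator on the other half of the records.

*Model S.* Use the statistics of Model G with $L=1$. Given the coefficients, their means are $m^{-1}\sum_l\varphi(x_l)$ and $m^{-1}\sum_l(\varphi\varrho)(x_l)$, which have variances $O(\tau^{-b}/m)$. The conditional spectral density $f=(2\pi m)^{-1}\sum_l1/d_{x_l}$ satisfies
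$$Ef(\lambda)^2\lesssim|\lambda|^{-2\alpha}+m^{-1}|\lambda|^{-2-\alpha}.$$
Applying the first inequality in (3.1) conditionally, and then Lemma 3, we get
$$E(\hat\alpha_\tau-\alpha)^2\lesssim\tau^{-2\beta}+\tau/n+\tau^b/m,\qquad8q\tau\le n. \tag{3.6}$$

Let $\tilde\alpha$ be the estimate with $\tau\asymp\min(m,n)^{1/(2\beta+2)}$. By (3.6), $P\{|\tilde\alpha-\alpha|>1/\Lambda\}\to0$ uniformly as $\min(m,n)\to\infty$. For the final estimate let $\tau$ be the largest power of two not exceeding $H(\tilde\alpha)/(8q)$.

On the event $|\tilde\alpha-\alpha|\le1/\Lambda$, this $\tau$ belongs to a deterministic set of boundedly many values. Each of them makes (3.6) of order $H^{-2\beta}$. A union bound and Chebyshev's inequality finish the proof. □

**Remark 3.1.** Suppose that $N=1$ in Model F and that the first $k$ autocovariances are revealed exactly. The minimax rate is then $\min(n^{-r},k^{-\beta})$. For the lower bound, take $L=\max(k,\lceil H\rceil)$ in the proof of Theorem 1. For the upper bound, the expectations of $M_0,M_1$ can be computed without error for some $\tau\asymp k$. Thus the GRS bound survives precisely as long as $k\lesssim n^{1/(2\beta+1)}$.

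**Remark 3.2.** Models G and R have the same autocovariances, yet neither is always easier than the other. For fixed $T$, $\alpha$ is not identifiable in Model G, while in Model R it can be estimated at rate $(\log N)^{-2\beta}$. For fixed $N$, uniform consistency is possible in Model G and impossible in Model R. The Hall–Welsh rate is attainable in Model R if and only if $T\gtrsim N^{1/(2\beta+2-\alpha)}$. In all regimes of that model, two observations from each record suffice.

**Remark 3.3.** The unknown means are essential in Model R. If they are known, the Hall–Welsh rate holds for every $T$. The lower bound is (2.8). For the upper bound, apply Lemma 3 with $\omega=1/\tau$ and $\kappa=1/2$ to the empirical frequencies of $\{U_{i1}^2>\tau\}$ and $\{\tau<U_{i1}^2\le4\tau\}$. Here $\varrho$ is increasing because the normal hazard rate is, and $\eta^2=\tau^b/N$. The tuning is done as above, without the restriction $\tau<T$.

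Our upper bound in Model R uses the normality and known variance of the innovations. We do not treat other innovation laws, or several records each aggregating $1<m<\infty$ units.

## 4. Proof of lemmas.

We need a weighted polynomial inequality of a standard type (cf. Mastroianni and Totik (2000)), and include its proof.

**LEMMA 4.** *There are absolute constants $c_0,K_1>0$ with the following property. If $p$ is moderate, $Q$ is a trigonometric polynomial of degree at most $3L$, and $\nu\in\{1,2\}$, then, with $\lambda^*=\max(|\lambda|,1/L)$,*
$$|Q(\lambda)|^\nu p(\lambda^*)\le K_1L\int_{c_0/L\le|v|\le\pi}|Q(v)|^\nu p(v)\,dv,\qquad|\lambda|\le\pi.$$

*Proof.* With $\chi$ as in Section 2, the kernel $\mathcal K(v)=(2\pi)^{-1}\sum_k\chi(k/3L)e^{ikv}$ reproduces $Q$. Summation by parts gives $|\mathcal K(v)|\lesssim L(1+L|v|)^{-7}$ on $[-\pi,\pi]$. By Jensen's inequality, $|Q|^\nu\lesssim|\mathcal K|*|Q|^\nu$.

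Also $p(\lambda^*)\le p(v^*)(1+L|\lambda-v|)^5$, with distance measured on the circle. Hence
$$\sup_\lambda|Q(\lambda)|^\nu p(\lambda^*)\le K_2L\int_{-\pi}^\pi|Q(v)|^\nu p(v^*)\,dv$$
for an absolute constant $K_2\ge1$. With $c_0=1/(4K_2)$, the range $|v|<c_0/L$ contributes at most half of the left side. On the remaining range, $p(v^*)\le c_0^{-5}p(v)$. □

*Proof of Lemma 1.* We first show that, for some absolute $c\in(0,1)$,
$$\sup_{[0,\omega]}|P|\lesssim\omega^2\int_{c\omega}^A|P(x)|x^{-3}dx,\qquad P\in\mathcal P. \tag{4.1}$$
In setting (a) this is Lemma 4 with $\nu=1$ and $p(v)=|v|^{-3}$.

In setting (b), put $x=A\sin^2(v/2)$ and apply Lemma 4 to $Q(v)=P(x)\cos^2(v/2)$ with $p(v)=|v|^{-5}$. The degree of $Q$ is at most $L+2$. For $0\le v\le\pi$,
$$x/\omega\asymp(Lv)^2,\qquad\omega^2x^{-3}dx\asymp L(Lv)^{-5}\cos(v/2)\,dv.$$
Since $\cos^2(v/2)\ge1/2$ when $x\le\omega$, (4.1) follows.

Now let
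$$D_0(x)=x^{b-1}\big((x/\omega)^h-1\big)1\{x\le\omega\}.$$
Then $|D_0|\le hx^{b-1}\log(\omega/x)$ on $(0,\omega]$, and $\int|D_0|w\lesssim h\omega^bw(\omega)$. In setting (b) this uses $w\asymp1/x$ and $b>1$.

By (4.1), the functional $P\mapsto\int PD_0w$ has norm $O(h\omega^bw(\omega))$ on $\mathcal P$, viewed as a subspace of $L^1([c\omega,A],\omega^2x^{-3}dx)$. The Hahn–Banach theorem gives a function $D_1$, supported on $[c\omega,A]$, with
$$\int PD_1w=\int PD_0w\quad(P\in\mathcal P),\qquad|D_1(x)|\lesssim\frac{h\omega^{b+2}w(\omega)}{x^3w(x)}\lesssim hx^{b-1}(\omega/x)^{b+1}.$$
So $D=D_0-D_1$ satisfies (i) and (ii).

The function $\Delta$ defined by (iii) vanishes for $x<c\omega$ and is $O(h)$ on $[c\omega,\omega]$. For $x>\omega$,
$$|\Delta(x)|\le1-(\omega/x)^h+O(h)\le h\log(x/\omega)+O(h).$$
In each range $|\Delta(x)|\lesssim h(x/\omega)^\beta=\varepsilon x^\beta$. □

*Proof of Lemma 2.* The matrix $\Sigma_0^{-1/2}\Gamma(p)^{1/2}$ has bounded spectral norm, so we may assume $\Sigma_0=\Gamma(p)$. Put $v(\lambda)=\Gamma(p)^{-1/2}(e^{ij\lambda})_j$, so that $\int vv^*p=I$. With $\theta=\zeta/p$, the squared norm to be bounded equals
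$$\iint|v(\lambda)^*v(\lambda')|^2\theta(\lambda)\theta(\lambda')p(\lambda)p(\lambda')\,d\lambda\,d\lambda'\le\int\|v(\lambda)\|^2\theta(\lambda)^2p(\lambda)\,d\lambda,$$
where we used $2\theta(\lambda)\theta(\lambda')\le\theta(\lambda)^2+\theta(\lambda')^2$.

Finally, $\|v(\lambda)\|^2$ is the supremum of $|Q(\lambda)|^2/\int|Q|^2p$ over a space of trigonometric polynomials of degree at most $T$. By Lemma 4 it is $O\big(T/p(\max(|\lambda|,1/T))\big)$. □

*Proof of Lemma 3.* As $\alpha$ ranges over $J$, $b$ ranges over a compact subinterval of $(0,2)$. For $j=0,1$ put $I_j(b)=\int\varphi\varrho^ju^{b-1}du$. The assumptions give $I_j(b)\asymp1$ and
$$M_j/(C\omega^b)=I_j(b)+\xi_j,\qquad E\xi_j^2\lesssim\omega^{2\beta}+\eta^2.$$

Let $R=I_1/I_0$, and let $u,u'$ be independent with density $\varphi u^{b-1}/I_0(b)$. Regarding $\varrho$ as a function of $u$, we have
$$R'(b)=\tfrac12E\big[(\log u-\log u')(\varrho(u)-\varrho(u'))\big].$$
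The integrand is nonnegative. For a small constant $u_0$, it is bounded away from zero on the event $\{u\in[1/2,1],\ u'\le u_0\}$, whose probability is also bounded away from zero. Thus $R'\gtrsim1$.

Choose $\hat\alpha\in J$ so that the corresponding $\hat b$ minimizes $|R(\hat b)-M_1/M_0|$, taking any fixed value if $M_0=0$. If $|\xi_0|\le I_0(b)/2$, then
$$|\hat\alpha-\alpha|\lesssim|M_1/M_0-R(b)|\lesssim|\xi_0|+|\xi_1|.$$
Otherwise $|\hat\alpha-\alpha|\lesssim|\xi_0|$, because $J$ is bounded. Taking second moments proves the lemma. □
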